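# Convergence of stochastic approximation to a single stable solution of a reaction–diffusion equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $\partial_tU=AU+f(U,V_t)$, in which the random parameter is drawn afresh after time steps $\varepsilon_n$. It was shown in [T] that $U$ converges almost surely to a steady state of the averaged equation if $\sum\varepsilon_n^{3/2}<\infty$ and the set of steady states is totally disconnected.

We remove the hypothesis on the steady states, determine the admissible steps exactly, and prove that the limit is stable. For $C^2$ nonlinearities the exact condition is $\sum\varepsilon_n^2<\infty$. For analytic nonlinearities it is much weaker, and holds whenever $\varepsilon_n\log n\to0$. No nondegeneracy of the noise is needed if the initial datum avoids a set which is countable on every increasing line. That set is empty if the noise acts on the principal eigenfunction at each unstable steady state.

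## 0 – Introduction

Let $A$ be a diffusion operator on a bounded domain and let $(V_n)$ be i.i.d. samples with law $\mu$. Given positive steps with $\sum\varepsilon_n=\infty$, put $t_0=0$, $t_{n+1}=t_n+\varepsilon_n$, and $V_t=V_n$ on $[t_n,t_{n+1})$. We compare the process

$$\partial_tU=AU+f(U,V_t),\qquad U(0)=u_0 \tag{0.1}$$

with the gradient flow

$$\partial_tu=Au+\bar f(u),\qquad \bar f(u)=\int f(u,v)\,\mu(dv). \tag{0.2}$$

The main result on this process in [T] (Chapter 1, Theorem 2.3 and Corollary 2.4, applied in Section 3) is the one quoted in the abstract. It does not give convergence when steady states come in continua, as nonradial ones do on a disc. Nor does it say which steady state is selected: convergence to local minimizers is discussed in [T] only in finite dimensions.

In $\mathbb R^d$ much more is known. Limit sets for slowly decreasing steps are described in [B1]. Convergence to a point follows from a Łojasiewicz inequality for steps $n^{-\gamma}$ with $\gamma>2/3$ ([DK]). Unstable points are avoided if the noise is nondegenerate ([Pe]). Qiu, Ma, Milzarek and Zhang [Q] replace nondegeneracy by a random start. Their theorem excludes convergence to an unstable point, but not to an unstable set, and for i.i.d. samples they use a condition stronger than $\sum\varepsilon_n^2<\infty$. The infinite dimensional results we know of treat a unique zero ([KR]) or give stationarity of limit points ([GS]).

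The closest earlier work is that of Benaïm [B2] and Benaïm and Faure [BF] on cooperative fields in $\mathbb R^d$. For nondegenerate noise, and with restrictions on the steps, they reduce the limit set to an equilibrium or an ordered arc of equilibria. Without noise, our theorem corresponds to the generic convergence theorems of Hirsch [H1] and Poláčik [Po]. Like these authors, we rely on the comparison principle.

Section 1 contains the statements. Section 2 treats arbitrary initial data. In Section 3 we describe the limit sets which contain a stable steady state, and in Section 4 we exclude all others. Section 5 reduces the limit set to a point, and Section 6 shows that the conditions on the steps are necessary.

## 1 – The process and the main theorem

Let $D$ be a finite measure space such that $\mathbb H_0=L^2(D)$ is separable, and denote its norm by $\|\ \|$. Let $A\le0$ be self–adjoint, with form domain $\mathbb H_1$.

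**A1.** *$0\le e^{tA}u\le1$ whenever $0\le u\le1$. There is a bounded, a.e. positive $\psi$ with $\|\psi\|=1$ and $A\psi=-\nu\psi$ such that, for $\ell(u)=\langle u,\psi\rangle$,*

$$C_t^{-1}\ell(u)\psi\le e^{tA}u\le C_t\,\ell(u)\psi\qquad(u\ge0,\ t>0).$$

This is intrinsic ultracontractivity. It holds for uniformly elliptic operators in divergence form with smooth coefficients on a smooth bounded connected domain, with Dirichlet or Neumann conditions ([D]).

**A2.** *$f(x,s,v)$ is measurable and $C^1$ in $s$. For $s$ in a bounded interval, $f$ and $f'=\partial_sf$ are bounded and $f'$ is uniformly continuous in $s$, all uniformly in $(x,v)$. There is an $M$ such that $sf(x,s,v)<0$ for $|s|>M$.*

**A3.** *Put $I_k=\{n: k\le t_n<k+1\}$. For independent symmetric signs $r_n$, $\sum_{n\in I_k}\varepsilon_nr_n\to0$ almost surely.*

A3 is a condition on the steps alone. It forces $\varepsilon_n\to0$, because the sum has modulus at least $\max_{I_k}\varepsilon_n$ with probability at least $1/2$. By Hoeffding's inequality it holds if $\sum e^{-c/\varepsilon_n}<\infty$ for every $c>0$. In particular, it holds if $\varepsilon_n\log n\to0$, or if $(\varepsilon_n)\in l_p$ for some finite $p$.

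The energy of (0.2) is

$$F(u)=\tfrac12\|(-A)^{1/2}u\|^2-\int_D\int_0^{u(x)}\bar f(x,s)\,ds\,dx .$$

Let $K$ be the set of bounded steady states of (0.2). For bounded $u$, let $\lambda(u)$ be the largest eigenvalue of $A_u=A+\bar f'(u)$ and let $\varphi_u$ be its positive normalized eigenfunction. Set

$$\sigma^2(u)=\operatorname{Var}\langle f(u,V_0),\varphi_u\rangle .$$

We call $w\in K$ *stable* if $\lambda(w)\le0$, that is, if the second variation of $F$ at $w$ is nonnegative. Local minimizers are understood with respect to the uniform norm.

Hölder conditions on $\bar f'$ refer to $s$ in bounded intervals, uniformly in $x$. We call $\bar f$ *analytic* if the functions $\bar f(x,\cdot)$ extend holomorphically, with a common bound, to a common neighborhood of $[-M,M]$. Finally, $L$ is the set of limit points of $U(t)$ in $\mathbb H_0$ as $t\to\infty$.

**Theorem 1.1.** *Assume A1–A3. There is a set $\mathcal N\subset L^\infty(D)$, whose intersection with every totally ordered set is at most countable, such that for each bounded $u_0\notin\mathcal N$ statements a–c hold almost surely.*

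a. *$L$ is a stable steady state or a totally ordered arc of stable steady states, and $F(U(t))$ converges.*

b. *$U(t)$ converges, in $\mathbb H_1$ and uniformly, to a single stable steady state in each of these cases:*

 - *(i) $\bar f'$ is Lipschitz and $(\varepsilon_n)\in l_2$;*
 - *(ii) $\bar f'$ is $\alpha$–Hölder, $0\le\alpha<1$, and $(\varepsilon_n)\in l_{(3+\alpha)/2}$ is nonincreasing;*
 - *(iii) $\bar f$ is analytic.*

c. *$U(t)$ converges to a strict local minimizer of $F$ if $\lambda\ne0$ on $K$. The same holds if $\bar f$ is analytic, $(\varepsilon_n)\notin l_2$, and $\sigma(w)>0$ for each $w\in K$ with $\lambda(w)=0$.*

d. *If $\sigma(w)>0$ for every unstable $w\in K$, then $\mathcal N$ is empty.*

If $\phi\ge0$ is bounded and nonzero and $\xi$ is a real random variable without atoms, then $u_0+\xi\phi\notin\mathcal N$ almost surely. For $\alpha=0$, case (ii) requires only the $C^1$ regularity and the exponent $3/2$ used in [T].

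As an example, consider $\partial_tU=\Delta U+\beta(U-U^3)+V_th(x)$, where $\beta>0$, the $V_n$ are symmetric signs, and $h\ge0$ is bounded and nonzero, with arbitrarily small support. With steps $n^{-\gamma}$, $0<\gamma\le1$, the process converges from every bounded initial datum to one stable steady state. For $\gamma\le1/2$ the limit is a strict local minimizer.

The conclusion of [T] remains valid on $\mathcal N$ too, under weaker hypotheses.

**Theorem 1.2.** *Assume A1–A3, and that either $(\varepsilon_n)\in l_2$ or $F(K)$ has empty interior. Then for every bounded $u_0$, almost surely $F(U(t))$ converges and $L\subset K$. If the level sets of $F$ in $K$ are totally disconnected, $U(t)$ converges in $\mathbb H_1$.*

**Theorem 1.3.** *Let $A$ satisfy A1. There are two nonlinearities satisfying A2, both with $\sigma>0$, which have the following properties for every bounded $u_0$.*

a. *The first is affine in $s$, and if A3 fails then almost surely $L\not\subset K$.*

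b. *The second is $C^\infty$ in $s$, and if $(\varepsilon_n)\notin l_2$ then almost surely $U(t)$ converges to no steady state.*

## 2 – Limit sets for arbitrary initial data

Fix $R>M$ with $\|u_0\|_\infty\le R$, and give $B=\{u:|u|\le R\}$ the metric of $\mathbb H_0$. Let $\Lambda>0$ bound $|f|$ and $|f'|$ for $|s|\le R$. By the maximum principle, (0.1) and (0.2) have unique global solutions which stay in $B$, and $|w|\le M$ for $w\in K$. Let $\Phi_t$ be the semiflow of (0.2). The energy decreases strictly along its nonconstant orbits.

By A1, $e^{tA}$ is Hilbert–Schmidt, so $A$ has compact resolvent. Duhamel's formula bounds the solutions of both equations, for $t\ge1$, in the domain of $(1-A)^{3/4}$. Hence for $t\ge1$ they are uniformly continuous and lie in a set $\mathcal C\subset B$ which is compact in $\mathbb H_1$. On $\mathcal C$ the two Hilbert topologies agree and $F$ is continuous. The set $K$ is compact, and for $w\in K$

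$$\|U(t)-w\|_\infty\le C(\delta)\|U(t-\delta)-w\|+2\Lambda\delta .$$

Thus convergence of $U$ to $w$ in $\mathbb H_0$ implies convergence in $\mathbb H_1$ and in $L^\infty$.

Write $|z|_\psi=\|z/\psi\|_\infty$. We write $z>0$ if $z\ge0$ and $z\neq0$, and $z\gg0$ if $z\ge\delta\psi$ for some $\delta>0$. The difference of two solutions in $B$ of the same equation solves $z'=Az+c(x,t)z$ with $|c|\le\Lambda$. The solution operator $P_c(t)$ of this linear equation satisfies

$$e^{-\Lambda t}e^{tA}z\le P_c(t)z\le e^{\Lambda t}e^{tA}z\qquad(z\ge0). \tag{2.1}$$

For $t>0$ it is therefore bounded from $\|\ \|$ to $|\ |_\psi$, and $z>0$ implies $P_c(t)z\gg0$. Weak convergence of functions of $(x,t)$ will always be in $L^2(D\times[0,T])$.

**Lemma 2.1.** *Let $z_n\to z$ weakly in $\mathbb H_0$. The following limits hold locally uniformly for $t\in(0,T]$.*

a. *Let $y_n'=Ay_n+h_n$ and $y_n(0)=z_n$, where $\sup_{n,t}\|h_n(t)\|<\infty$ and $h_n\to h$ weakly. Then $y_n(t)$ converges in $\mathbb H_0$ to the solution with data $z,h$.*

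b. *If $|c_n|\le\Lambda$ and $c_n\to c$ weakly, then $|P_{c_n}(t)z_n-P_c(t)z|_\psi\to0$.*

**Proof:** In (a), Duhamel's formula gives weak convergence. Away from $t=0$ the $y_n$ are bounded in $\mathbb H_1$ and equicontinuous in $\mathbb H_0$, which gives the claim.

In (b), put $y_n=P_{c_n}(\cdot)z_n$ and pass to a subsequence along which $c_ny_n\to h$ weakly. By (a), $y_n\to y$ strongly. Hence $h=cy$ and $y=P_c(\cdot)z$, so the whole sequence converges in $\mathbb H_0$. Since $|y_n|_\psi$ and $|y|_\psi$ are bounded away from $t=0$,

$$|y_n(t)-y(t)|_\psi\le C(\delta)\|y_n(t-\delta)-y(t-\delta)\|+C\delta .$$

Let $n\to\infty$ and then $\delta\to0$. ◇

**Corollary 2.2.**

a. *On $B$, $\lambda(u)$ is simple and $C^{-1}\psi\le\varphi_u\le C\psi$. The first two eigenvalues of $A_u$, as well as $\varphi_u$ and $\sigma(u)$, are continuous in $u$. Also, $e^{-t\lambda(u)}e^{tA_u}h\to\langle h,\varphi_u\rangle\varphi_u$ exponentially in $|\ |_\psi$, uniformly for $\|h\|\le1$.*

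b. *Let $a_n\in K$ and $p_n\in B\setminus\{a_n\}$ both tend to $a$, and let $(p_n-a_n)/\|p_n-a_n\|\to z$ weakly. Then $(\Phi_tp_n-a_n)/\|p_n-a_n\|\to e^{tA_a}z$ in $|\ |_\psi$, locally uniformly for $t>0$.*

c. *If $w$ is not isolated in $K$, then $\lambda(w)\ge0$. If $w$ is a limit of other steady states comparable with it, then $\lambda(w)=0$.*

**Proof:** By Lemma 2.1, $e^{A_u}$ is continuous in $u$ for the operator norm. Part (a) follows from this, (2.1) and the Perron–Frobenius theorem. Part (b) is a special case of Lemma 2.1. Applying (b) with $a_n=w$ and $p_n\in K$ gives a unit vector $z=e^{A_w}z$, so $0$ is an eigenvalue of $A_w$. If $z$ has one sign it is not orthogonal to $\varphi_w$, and then $\lambda(w)=0$. ◇

We turn to the noise. Put $X_n=U(t_n)$, and on $[t_n,t_{n+1})$ put

$$\hat U(t)=\Phi_{t-t_n}X_n,\qquad q(t)=f(\hat U(t),V_n)-\bar f(\hat U(t)).$$

Let $\mathbb E_n$ be the expectation given $V_0,\dots,V_{n-1}$. On this interval $\|U-\hat U\|_\infty\le2\Lambda\varepsilon_n$ and $\mathbb E_nq(t)=0$. Hence $\eta_n=X_{n+1}-\Phi_{\varepsilon_n}X_n$ satisfies

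$$\eta_n=\int_{t_n}^{t_{n+1}}e^{(t_{n+1}-t)A}q(t)\,dt+O(\varepsilon_n^2),\qquad\|\eta_n\|_\infty\le C\varepsilon_n,\qquad\|\mathbb E_n\eta_n\|\le C\varepsilon_n^2. \tag{2.2}$$

Call a sample path *regular* if, for $g=f$ and $g=f'$ and for every $T$, the translates $[g(U,V)-\bar g(U)](\tau+\cdot)$ tend weakly to $0$ as $\tau\to\infty$.

**Lemma 2.3.** *For each $u_0$, almost every sample path is regular.*

**Proof:** We compare bounded martingales with sums of signs, in the spirit of [Hi]. For a finite positive sequence $a$, let

$$J(t)=\min\{\|a'\|_{l_1}+t\|a''\|_{l_2}:a=a'+a''\}.$$

Montgomery-Smith [MS] proved that $\mathbb P(\sum a_nr_n\ge J(t)/c)\ge c^{-1}e^{-ct^2}$ for all $t>0$, with an absolute constant $c\ge1$.

Let $d_n$ be martingale differences with $|d_n|\le a_n$, and let $d^*$ be the largest modulus of their partial sums. Split $d_n$ in the ratio $a_n':a_n''$. Azuma's maximal inequality gives $\mathbb P(d^*>J(t))\le2e^{-t^2/2}$. If $0<c\delta<\|a\|_{l_1}$, choose $t$ with $J(t)=c\delta$. Since $J(\sqrt{2c}\,t)\le\sqrt{2c}\,J(t)$, we get

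$$\mathbb P(d^*>c\sqrt{2c}\,\delta)\le2c\,\mathbb P\Big(\sum a_nr_n\ge\delta\Big). \tag{2.3}$$

For larger $\delta$ the left side vanishes.

Now fix $\phi\in\mathbb H_0$ and take

$$d_n=\int_{t_n}^{t_{n+1}}\langle g(\hat U,V_n)-\bar g(\hat U),\phi\rangle\,dt .$$

These are martingale differences bounded by $C\varepsilon_n$. The sums in A3 are independent, so $\sum_k\mathbb P(\sum_{I_k}\varepsilon_nr_n\ge\delta)<\infty$ for every $\delta>0$. By (2.3), the largest partial sum of the $d_n$ over $I_k$ tends to $0$ in modulus almost surely. Incomplete steps, and the replacement of $\hat U$ by $U$, contribute $o(1)$ by A2. Let $\phi$ run through a countable dense set. ◇

The next lemma is the form we need of the limit set theorem in [B1]. Call $W\subset L$ a *trap* if it is nonempty, relatively open, and $\Phi_T\overline W\subset W$ for some $T>0$.

**Lemma 2.4.** *For a regular path and every $T$,*

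$$\sup_{0\le s\le T}\|U(t+s)-\Phi_sU(t)\|\to0\qquad(t\to\infty). \tag{2.4}$$

*The set $L$ is compact and connected, $\Phi_tL=L$, and the only trap is $L$ itself.*

**Proof:** Let $\tau_j\to\infty$. Along a subsequence, $U(\tau_j)\to p$ and $f(U,V)(\tau_j+\cdot)\to h$ weakly. By Lemma 2.1, $U(\tau_j+\cdot)\to y$, and by regularity $h=\bar f(y)$. Thus $y(s)=\Phi_sp$. Together with equicontinuity this gives (2.4), and hence $\Phi_tL=L$. The limit set of a precompact continuous path is compact and connected.

Suppose that $W\neq L$ is a trap. Put $Q=\Phi_T\overline W$ and $3r=d(Q,L\setminus W)>0$. If $t$ is large and $d(U(t),Q)\le r$, then a point of $L$ nearest to $U(t)$ lies in $W$. By (2.4), $d(U(t+T),Q)\le r$.

Since $\Phi_TQ\subset Q$, a minimizer of $F$ on $Q$ is a steady state. By (2.4), $U$ stays within $r$ of it on arbitrarily late intervals of length $T$. Hence $d(U(t),Q)\le r$ for all large $t$, which contradicts $W\ne L$. ◇

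**Proof of Theorem 1.2:** Suppose first that $F(K)$ has empty interior. If $F$ is not constant on $L$, choose $c\notin F(K)$ strictly between its extreme values. Then $\{p\in L:F(p)<c\}$ is a proper trap. So $F$ is constant on $L$, and invariance gives $L\subset K$.

Suppose next that $(\varepsilon_n)\in l_2$. Following [DD], we use a Moreau envelope. Redefine $\bar f$ to be constant in $s$ beyond $\pm R$, and put

$$G(u)=\min_{y\in\mathbb H_1}\{F(y)+\Lambda\|u-y\|^2\}.$$

As $F+\frac\Lambda2\|\cdot\|^2$ is convex, $G$ has the Lipschitz gradient $\nabla G(u)=2\Lambda(u-y)=DF(y)$ on $\mathbb H_0$, where $y$ is the minimizer. From $\langle DF(u)-DF(y),u-y\rangle\ge-\Lambda\|u-y\|^2$ we obtain

$$\frac d{dt}G(\Phi_tu)\le-\frac12\|\nabla G(\Phi_tu)\|^2 .$$

By (2.2), $\mathbb E_nG(X_{n+1})\le G(X_n)+C\varepsilon_n^2$. So the bounded sequence $G(X_n)$ converges almost surely, and $G$ is constant on the invariant set $L$. Therefore $\nabla G=0$ on $L$, which means that $L\subset K$ and $F=G$ there.

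The last assertion holds because $L$ is connected. ◇

## 3 – Limit sets which contain a stable steady state

**Lemma 3.1.** *Let $w\in K$, $\lambda(w)=0$ and $\varphi=\varphi_w$. For small $|s|$ there are $w(s)\in B$ and $g(s)=o(s)$, with $w(0)=w$, such that*

$$Aw(s)+\bar f(w(s))=g(s)\varphi,\qquad\langle w(s)-w,\varphi\rangle=s,$$

$$|w(s)-w(s')-(s-s')\varphi|_\psi=o(|s-s'|)\qquad(s,s'\to0).$$

*In particular, $w(s)\ll w(s')$ for small $s<s'$. All steady states near $w$ lie on this curve. If $\bar f$ is analytic, so are $w(s)$ and $g(s)$.*

**Proof:** Let $E$ be the Banach space with norm $|\ |_\psi$, and let $\Pi$ be the projection on $\varphi^\perp$. By (2.1) and Corollary 2.2.a, $\mathcal R=\int_0^\infty e^{tA_w}\Pi\,dt$ is bounded on $E$, and $A_w\mathcal R=-\Pi$. The map

$$N(z)=\bar f(w+z)-\bar f(w)-\bar f'(w)z$$

has Lipschitz constant $o(1)$ on small balls of $E$, and is analytic there if $\bar f$ is. So $y=\mathcal RN(s\varphi+y)$ has a unique small solution $y(s)$, with Lipschitz constant $o(1)$ in $s$. It is analytic in the analytic case. Put $w(s)=w+s\varphi+y(s)$ and $g(s)=\langle N(s\varphi+y(s)),\varphi\rangle$.

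If $a\in K$ is near $w$, then $a-w=\Phi_1a-\Phi_1w$ is small in $E$. Its component in $\varphi^\perp$ solves the same fixed point equation, so $a$ lies on the curve. ◇

**Lemma 3.2.** *Let the path be regular, and let $w\in L\cap K$ with $\lambda(w)=0$. If $p_0\gg w$ for some $p_0\in L$, then $w(s)$ is a stable steady state in $L$ for all small $s>0$. The symmetric statement holds if $p_0\ll w$.*

**Proof:** Since $L=\Phi_1L$, the set $L$ is compact for the metric $|p-p'|_\psi$. This metric therefore defines its topology.

For small $s>0$ we have $w\ll w(s)\ll p_0$. Suppose that $g(s)\ge0$. The set $W=\{p\in L:p\gg w(s)\}$ is open, contains $p_0$ and omits $w$. For $p\in\overline W$, the function $y=\Phi_tp-w(s)$ satisfies

$$y'=Ay+cy+g(s)\varphi,\qquad y(0)\ge0 .$$

By (2.1), $y(1)\gg0$ unless $g(s)=0$ and $p=w(s)$. As $W$ is not a trap, $g(s)=0$ and $w(s)\in L$. If $g(s)\le0$, use $\{p\in L:p\ll w(s)\}$ instead. Stability follows from Corollary 2.2.c. ◇

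We can now prove a version, for our equation, of a dichotomy of Hirsch [H2].

**Proposition 3.3.** *Let the path be regular, and suppose that $L$ contains a stable steady state. Then either $L$ is a point, or it is a totally ordered $C^1$ arc of steady states with $\lambda=0$. In the second case, the unit tangent at $a$ is $\varphi_a$, $F$ is constant on $L$, and $K$ coincides with $L$ near each interior point of $L$.*

**Proof:** Let $S$ be the compact set of stable steady states in $L$. Suppose that $\lambda(w)<0$ for some $w\in S$. By Corollary 2.2.b, small balls of $L$ about $w$ are traps, so $L=\{w\}$. We may therefore assume that $\lambda=0$ on $S$.

We claim that $d(\Phi_1p,S)<d(p,S)$ for all $p\in L\setminus S$ close to $S$. Otherwise take counterexamples $p_n$ approaching $S$, with nearest points $a_n\in S$. Along a subsequence, $a_n\to a$ and $z_n=(p_n-a_n)/\|p_n-a_n\|\to z$ weakly. Corollary 2.2.b gives $\|e^{A_a}z\|\ge1\ge\|z\|$. Hence $z=\pm\varphi_a$, say $z=\varphi_a$.

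The same corollary gives $\Phi_1p_n\gg a_n$ for large $n$. By Lemma 3.2, $S$ then contains a curve leaving $a_n$ in the direction $\varphi_{a_n}$. Since $a_n$ is a nearest point, $\langle z_n,\varphi_{a_n}\rangle\le0$. But this quantity tends to $1$, and the claim follows.

Thus $\{p\in L:d(p,S)<r\}$ is a trap for every small $r$, and $L=S$.

Suppose that $L$ is not a point. Near each $w\in L$ it lies on the curve of Lemma 3.1. By Lemma 3.2, on each side of $w$ it contains either an initial piece of that curve or none of it. So $L$ is a compact connected one dimensional manifold, possibly with boundary, on which $\ell$ is locally injective. It is therefore an arc on which $\ell$ is strictly monotone. Lemma 3.1 gives the order, the tangent and the local description of $K$.

Finally, the steady state equation and Taylor's formula give $|F(a)-F(b)|\le\Lambda\|a-b\|^2$ on $K$. Hence $F$ is constant along the arc. ◇

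## 4 – Escape from unstable limit sets

The idea is to study the single random number

$$Y=\limsup_{t\to\infty}\ell(U(t)).$$

If $L$ has no stable steady state, any ordered perturbation of the path changes $Y$ by a definite amount, however small or late the perturbation is. On the other hand, $Y$ is monotone in the initial datum and hardly depends on any one late sample. For autonomous maps, a separation property of this kind appears in [PT].

**Lemma 4.1.** *Let the path be regular, and suppose that $L$ contains no stable steady state. There is a $\delta>0$ with the following property. If $\tilde U$ is a solution in $B$ on some $[\tau,\infty)$, driven by the same samples, and $\tilde U(\tau)>U(\tau)$ or $\tilde U(\tau)<U(\tau)$, then*

$$\liminf_{t\to\infty}|\ell(\tilde U(t)-U(t))|\ge\delta .$$

**Proof:** For a potential $c$, put

$$\kappa_c(T)=\inf_{z>0}\frac{\ell(P_c(T)z)}{\ell(z)}=\operatorname*{ess\,inf}\frac{P_c(T)^*\psi}{\psi}.$$

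The adjoint is the solution operator for the time reversed potential. By Lemma 2.1, $\kappa_c(T)$ is thus continuous under weak convergence of $c$. By (2.1), $\kappa_c(T)\ge e^{-(\Lambda+\nu)T}$.

For $p\in L$, write $\kappa(p,T)$ when $c=\bar f'(\Phi_tp)$. This is continuous in $p$, and

$$\kappa(p,T+T')\ge\kappa(p,T)\,\kappa(\Phi_Tp,T').$$

On the compact set $L\cap K$ we have $\lambda\ge\lambda_0>0$. Since $\varphi_w$ is comparable to $\psi$, $\kappa(w,T)\ge C^{-2}e^{\lambda_0T}$ there. Fix $T_0$ such that $\kappa(\cdot,T_0)>2$ on $L\cap K$.

On the compact set $\{p\in L:\kappa(p,T_0)\le2\}$, the drop $F(p)-F(\Phi_{T_0}p)$ has a positive lower bound. So the number of visits of $(\Phi_{jT_0}p)_{j\ge0}$ to this set is bounded, uniformly for $p\in L$. Consequently $\kappa(\cdot,T)\ge3$ on $L$ for some multiple $T$ of $T_0$.

Put $Z=\tilde U-U$, which keeps its sign. We claim that there are $\delta_0>0$ and $t_*$, independent of $\tilde U$, such that for $t\ge\max(\tau,t_*)$

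$$|\ell(Z(t))|\le\delta_0\quad\Longrightarrow\quad|\ell(Z(t+T))|\ge2|\ell(Z(t))|. \tag{4.1}$$

Otherwise there are counterexamples $Z_j$ at times $\tau_j\to\infty$, with $\ell(Z_j(\tau_j))\to0$ and $U(\tau_j)\to p\in L$. By (2.1), $Z_j(\tau_j+\cdot)\to0$ in measure on $D\times[0,T]$. The potential in the equation for $Z_j$ is $\int_0^1f'(U+\theta Z_j,V)\,d\theta$. By A2, regularity and (2.4), its translate $c_j$ tends weakly to $\bar f'(\Phi_tp)$. Thus $\kappa_{c_j}(T)\to\kappa(p,T)\ge3$, a contradiction.

In a time at most $T$, the positive quantity $|\ell(Z)|$ cannot fall below $c_0=e^{-(\Lambda+\nu)T}$ times its value. With (4.1), this proves the lemma for $\delta=c_0^2\delta_0$. ◇

**Proof of Theorem 1.1.a:** Let $\mathcal N$ be the set of $u_0$ for which, with positive probability, $L$ contains no stable steady state. In view of Proposition 3.3, only the countability of $\mathcal N$ on ordered sets remains.

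Use the same samples for all initial data, and put $m(u)=\mathbb EY_u$. If $u\le u'$ then $Y_u\le Y_{u'}$. Let $u\in\mathcal N\cap B$. There is a $\beta(u)>0$ such that

$$m(u')\ge m(u)+\beta(u)\qquad\text{for all }u'\in B,\ u'>u .$$

Otherwise $Y_{u_j}\to Y_u$ in $L^1$ for some $u_j>u$ in $B$, and almost surely along a subsequence. This contradicts Lemma 4.1 on an event of positive probability.

As $u$ runs through a totally ordered subset of $\mathcal N\cap B$, the intervals $(m(u),m(u)+\beta(u))$ are disjoint. So this subset is countable. Now let $R$ run through the integers. ◇

**Proof of Theorem 1.1.d:** Fix $u_0$ and let $(V_n')$ be an independent copy of the samples. Let $U^{(n)}$ and $Y^{(n)}$ be obtained by replacing the one sample $V_n$ by $V_n'$. Then

$$\mathbb E|Y^{(n)}-Y|\le2\,\mathbb E|Y-\mathbb E_nY|\to0 .$$

We first choose the indices at which to resample. The function $H=F-F\circ\Phi_1$ is continuous and nonnegative on $\mathcal C$, and vanishes only on $K$. By (2.4), $F(U(k+1))-F(\Phi_1U(k))\to0$. Summing, we find that $N^{-1}\sum_{k=1}^NH(U(k))\to0$ almost surely, and in mean. Hence $\liminf_k\mathbb EH(U(k))=0$. So there are deterministic indices $n_1<n_2<\cdots$ such that, almost surely,

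$$d(X_{n_j},K)\to0,\qquad Y^{(n_j)}\to Y. \tag{4.2}$$

Put $h_j=f(X_{n_j},V'_{n_j})-f(X_{n_j},V_{n_j})$ and $\xi_j=\langle h_j,\varphi_{X_{n_j}}\rangle$. Given the earlier samples, $\xi_j^2$ has mean $2\sigma^2(X_{n_j})$.

Consider the event that $L$ has no stable steady state. On it, $\liminf\sigma(X_{n_j})>0$ by (4.2) and the hypothesis. The strong law for bounded martingale differences shows that $\xi_j\not\to0$ almost surely on this event. Fix a regular path with these properties. Along a subsequence, $X_{n_j}\to w\in K$ and $h_j\to h$ weakly, with $\langle h,\varphi_w\rangle\ne0$.

Let $Z_j=(U^{(n_j)}-U)/\varepsilon_{n_j}$. Both solutions tend to $w$ in $\mathbb H_0$, uniformly during the resampled step. Hence

$$Z_j(t_{n_j+1})=\frac1{\varepsilon_{n_j}}\int_0^{\varepsilon_{n_j}}e^{sA}h_j\,ds+o(1)\longrightarrow h\quad\text{weakly}.$$

After that step the samples agree. As in Lemma 4.1, the translated potentials for $Z_j$ tend weakly to $\bar f'(w)$. By Lemma 2.1, $Z_j(t_{n_j+1}+t)\to e^{tA_w}h$ in $|\ |_\psi$.

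For a large fixed $t$, Corollary 2.2.a shows that this limit is $\gg0$ or $\ll0$. So the two solutions become strictly ordered for large $j$, and Lemma 4.1 gives $|Y^{(n_j)}-Y|\ge\delta$. This contradicts (4.2), so the event has probability zero. ◇

## 5 – Convergence to a single steady state

**Proof of Theorem 1.1.b:** We have to exclude the arc in Proposition 3.3.

In case (iii), every stable steady state is isolated in $K$. Indeed, the nonisolated stable ones form a compact set, on which $\lambda=0$. If this set is nonempty, let $w$ maximize $\ell$ on it. The zeros of the analytic function $g$ of Lemma 3.1 accumulate at $0$, so $g\equiv0$. By Corollary 2.2.c, $w(s)$ belongs to the same set for small $s>0$. This contradicts the choice of $w$.

In cases (i) and (ii), put $\rho_k^2=\sum_{n\in I_k}\varepsilon_n^2$, and take $\alpha=1$ in (i). Then

$$\sum\rho_k^{1+\alpha}<\infty. \tag{5.1}$$

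In case (ii) this holds because, for large $k$, $\rho_k^2\le2\varepsilon_n$ for every $n\in I_{k-1}$, whence $\rho_k^{1+\alpha}\le C\sum_{I_{k-1}}\varepsilon_n^{(3+\alpha)/2}$.

*Two convergent series.* Let $\tau_k$ be the first $t_n\ge k$. Put $u_k=U(\tau_k)$ and, on $[\tau_k,\tau_{k+1}]$, put $\zeta_k(t)=U(t)-\Phi_{t-\tau_k}u_k$. Then

$$\|\zeta_k(t)\|\le\Lambda\int_{\tau_k}^t\|\zeta_k\|+\Big\|\int_{\tau_k}^te^{(t-s)A}q(s)\,ds\Big\|+C\rho_k^2 .$$

Different steps make orthogonal contributions, in mean square, to the last integral. Gronwall's inequality therefore gives $\mathbb E\|\zeta_k(t)\|^2\le C\rho_k^2$. Set

$$b_k=\|\zeta_k(\tau_{k+1})\|+\Big(\int_{\tau_k}^{\tau_{k+1}}\|\zeta_k\|^2\Big)^{1/2}.$$

By (5.1), $\sum b_k^{1+\alpha}<\infty$ almost surely.

Let $a_k$ be a point of $K$ nearest to $u_k$, chosen as a measurable function of $u_k$. Put $z_k=u_k-a_k$, $\varphi_k=\varphi_{a_k}$ and

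$$m_k=\int_{\tau_k}^{\tau_{k+1}}\langle q(t),\varphi_k\rangle\,dt .$$

These are martingale differences with variances $O(\rho_k^2)$, so $\sum m_k$ converges almost surely.

*Crossings of the arc.* Fix a regular path on which both series converge, and suppose that $L$ is an arc. Parametrize it by arclength as $a(s)$, so that $a'(s)=\varphi_{a(s)}$. Since $\ell(a'(s))$ is bounded below, $|s-s'|\le C\|a(s)-a(s')\|$. By (2.1), $\|a(s)-a(s')\|_\infty\le C|s-s'|$. Perturbation of a simple eigenvalue with a uniform gap now gives

$$\|\varphi_{a(s)}-\varphi_{a(s')}\|\le C|s-s'|^\alpha. \tag{5.2}$$

Choose $l_1<l_2$ in the interior of $\ell(L)$. By (2.4) and $L\subset K$, we have $z_k\to0$ and $a_{k+1}-a_k\to0$, and $(a_k)$ has limit set $L$. So there are arbitrarily late blocks $k_1\le k\le k_2$ on which $\ell(a_k)\in[l_1,l_2]$ and

$$\ell(a_{k_2})-\ell(a_{k_1})\ge(l_2-l_1)/2. \tag{5.3}$$

On late blocks, $a_k=a(s_k)$ is an interior point of $L$, by the last assertion of Proposition 3.3. Hence $z_k\perp\varphi_k$. Corollary 2.2.b and the spectral gap give a $\vartheta<1$ such that

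$$\|z_{k+1}\|\le\|u_{k+1}-a_k\|\le\vartheta\|z_k\|+b_k .$$

Put $e_k=\|z_k\|+b_k$. It follows that $|s_{k+1}-s_k|\le Ce_k$ for $k_1\le k<k_2$, and that

$$\sum_{k=k_1}^{k_2}e_k^{1+\alpha}\le C\Big(\|z_{k_1}\|^{1+\alpha}+\sum_{k\ge k_1}b_k^{1+\alpha}\Big)\to0\qquad(k_1\to\infty).$$

We compute $\langle u_{k+1}-a_k,\varphi_k\rangle$ in two ways. By (5.2) it equals

$$\langle a_{k+1}-a_k,\varphi_k\rangle+\langle z_{k+1},\varphi_k-\varphi_{k+1}\rangle=s_{k+1}-s_k+O(e_k^{1+\alpha}).$$

Next, test (0.1) against $\varphi_k$ and expand $\bar f$ about $a_k$. The linear term vanishes, because $A_{a_k}\varphi_k=0$. The remainder is $O(\|U-a_k\|^{1+\alpha})$, because $\varphi_k$ is bounded and $1+\alpha\le2$. Moreover, $\|U(t)-a_k\|\le C\|z_k\|+\|\zeta_k(t)\|$. Therefore

$$\langle u_{k+1}-a_k,\varphi_k\rangle=m_k+O(\rho_k^2+e_k^{1+\alpha}).$$

Summing over the block gives $s_{k_2}-s_{k_1}\to0$, which contradicts (5.3). ◇

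**Proof of Theorem 1.1.c:** A steady state with $\lambda<0$ is a strict local minimizer, by Taylor's formula. With Proposition 3.3, this proves the first assertion.

If $\bar f$ is analytic, the stable steady states are isolated, and hence finite in number. Fix one of them, $w$, with $\lambda(w)=0$. In Lemma 3.1 we have $g(s)=as^k+\cdots$, with $a\ne0$ and $k\ge2$. Also $\frac d{ds}F(w(s))=-g(s)$, and

$$F(w(s)+z)\ge F(w(s))+c\|z\|^2\qquad(z\perp\varphi,\ |s|+\|z\|_\infty\text{ small}).$$

So $w$ is a strict local minimizer if $k$ is odd and $a<0$. We show that in all other cases convergence to $w$ has probability zero.

On a neighborhood of $w$ in $\mathbb H_0$, the implicit function theorem gives smooth functions $\theta(u)$ and $z(u)$ with

$$u=w(\theta)+z,\qquad z\perp\varphi_{w(\theta)}.$$

Here $\nabla\theta$ is a multiple of $\varphi_{w(\theta)}$, with a factor which tends to $1$ as $u\to w$. Along (0.2) we have $\dot u=g(\theta)\varphi+A_{w(\theta)}z+O(z^2)$, where the remainder is bounded pointwise. Thus, when $\|u-w\|_\infty$ is small,

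$$\dot\theta=(1+o(1))g(\theta)+O(\|z\|^2),\qquad\frac d{dt}\|z\|^2\le-c\|z\|^2+Cg(\theta)^2. \tag{5.4}$$

Put $\iota=\operatorname{sign}a$ if $k$ is even, and $\iota=0$ if $k$ is odd. For $b\ge1$, let

$$h(\theta)=\iota\theta+b\theta^2,\qquad\Psi=h(\theta)-C_0\|z\|^2 .$$

Near $\theta=0$ we have $|h'|\le2$, $h'g\ge0$ and $g=o(|h'|)$. By (5.4), we can fix $C_0$, independently of $b$, so that $\Psi$ is nondecreasing along (0.2) in a uniform neighborhood of $w$. The neighborhood may depend on $b$. Furthermore,

$$\|\nabla\Psi(w)\|\le1,\qquad\tfrac12D^2\Psi(w)[\eta,\eta]\ge b\langle\eta,\varphi\rangle^2-C\|\eta\|^2,$$

with $C$ independent of $b$.

Expand $\Psi$ about $\Phi_{\varepsilon_n}X_n$ and use (2.2). As $n\to\infty$ and $\|X_n-w\|_\infty\to0$,

$$\mathbb E_n\Psi(X_{n+1})-\Psi(X_n)\ge\varepsilon_n^2\big(b\sigma^2(w)-C'-o(1)\big),$$

with $C'$ independent of $b$. Choose $b$ large. The right side is then at least $\varepsilon_n^2$ for large $n$, as long as $X_n$ lies in a small uniform ball about $w$.

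Start in this ball at any large index, and stop at the exit. Since $\Psi$ is bounded, the expected sum of the $\varepsilon_n^2$ up to the exit is finite. As $\sum\varepsilon_n^2=\infty$, the exit occurs almost surely. So $X_n$ does not converge to $w$. ◇

## 6 – Necessity of the conditions on the steps

**Proof of Theorem 1.3:** Let the $V_n$ be symmetric signs, and put $y=\ell(U)$. In both examples $\sigma(u)=\ell(\varphi_u)>0$.

For (a), take $f=-s+v\psi(x)$. Then $K=\{0\}$ and $y'=-(1+\nu)y+V_t$. Suppose that $y\to0$ with positive probability. On such a path $y'$ has the sign of $V_n$ and $|y'|\ge1/2$ during each late step, so $\varepsilon_n\to0$. With $\tau_k$ as in Section 5,

$$\sum_{n\in I_k}\varepsilon_nV_n=y(\tau_{k+1})-y(\tau_k)+(1+\nu)\int_{\tau_k}^{\tau_{k+1}}y\,dt\longrightarrow0 .$$

By the zero–one law, A3 holds.

For (b), take $f=\nu s-\chi(s)+v\psi(x)$. Here $\chi$ is smooth, vanishes on $[-1,1]$, satisfies $s\chi(s)\ge0$, and equals $s^3$ for large $|s|$. A steady state satisfies $\langle(A+\nu)w,w\rangle=\langle\chi(w),w\rangle\ge0$, so it is a multiple of $\psi$.

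Suppose that $U\to w\in K$ with $w\ge0$. The convergence is uniform, so eventually $U\ge-1$ and

$$y'=V_t-\ell(\chi(U))\le V_t .$$

If $(\varepsilon_n)\notin l_2$, the partial sums of $\sum\varepsilon_nV_n$ are almost surely unbounded in both directions. This contradicts the boundedness of $y$. The case $w\le0$ is symmetric. ◇

## 7 – Concluding remarks

Without a condition on the noise, the set $\mathcal N$ cannot be omitted. If $f$ does not depend on $v$, it contains every unstable steady state. For some smooth $f$ it also contains data whose bounded orbits do not converge at all ([PS]).

Theorem 1.1 uses the comparison principle, and we do not claim it for the abstract Hilbert space scheme of [T] without an order. We do not know whether the exponent $(3+\alpha)/2$ in case (ii) is optimal.

## References

[**B1**] M. Benaïm: Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, LNM 1709, Springer, 1999, 1–68

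[**B2**] M. Benaïm: Convergence with probability one of stochastic approximation algorithms whose average is cooperative, Nonlinearity 13 (2000), 601–616

[**BF**] M. Benaïm, M. Faure: Stochastic approximation, cooperative dynamics and supermodular games, Ann. Appl. Probab. 22 (2012), 2133–2164

[**D**] E.B. Davies: Heat kernels and spectral theory, Cambridge University Press, 1989

[**DD**] D. Davis, D. Drusvyatskiy: Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (2019), 207–239

[**DK**] S. Dereich, S. Kassing: Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes, arXiv:2102.09385

[**GS**] C. Geiersbach, T. Scarinci: Stochastic proximal gradient methods for nonconvex problems in Hilbert spaces, Comput. Optim. Appl. 78 (2021), 705–740

[**H1**] M.W. Hirsch: Stability and convergence in strongly monotone dynamical systems, J. reine angew. Math. 383 (1988), 1–53

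[**H2**] M.W. Hirsch: Chain transitive sets for smooth strongly monotone dynamical systems, Dynam. Contin. Discrete Impuls. Systems 5 (1999), 529–543

[**Hi**] P. Hitczenko: Domination inequality for martingale transforms of a Rademacher sequence, Israel J. Math. 84 (1993), 161–178

[**KR**] R.L. Karandikar, B.V. Rao: Stochastic approximation in infinite dimensions, arXiv:2402.17258

[**MS**] S.J. Montgomery-Smith: The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990), 517–522

[**Pe**] R. Pemantle: Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990), 698–712

[**Po**] P. Poláčik: Convergence in smooth strongly monotone flows defined by semilinear parabolic equations, J. Differential Equations 79 (1989), 89–110

[**PS**] P. Poláčik, F. Simondon: Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains, J. Differential Equations 186 (2002), 586–610

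[**PT**] P. Poláčik, I. Tereščák: Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems, Arch. Rational Mech. Anal. 116 (1992), 339–360

[**Q**] J. Qiu, B. Ma, A. Milzarek, J. Zhang: Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework, arXiv:2608.03001

[**T**] Thesis on mathematical aspects of learning in neural networks, Chapter 1: Stochastic approximation of Lyapunov systems
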